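# MuseRelay: Globally Convergent Training of Sampling-Based GNN Energies at Every Coupling Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

MuseGNN is a graph neural network whose embeddings minimize an energy defined over $m$ sampled subgraphs, with a weight $\gamma$ tying together the copies of each node. Its global training guarantee, $O(1/\sqrt t+e^{-Ck})$ after $t$ subgraph loads with $k$ layers, covers only the uncoupled case $\gamma=0$. We show that the published training loop can diverge for every finite $\gamma>0$. We then give a replacement that attains the same rate for all $\gamma\in[0,\infty]$, uniformly in $\gamma$ and for any offline sampler. We also determine the best rate that is independent of the size of the instance. For an explicit coupling cost $\chi$, it is $\sqrt{(1+\chi)/t}$ for a class of smooth losses that includes cross-entropy, and $1/\sqrt t+(\chi/t)^{1/4}$ for convex Lipschitz losses. The matching lower bounds hold for all algorithms, with no logarithmic gap.

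## 1 Introduction

An unfolded graph neural network (GNN) computes node embeddings by descending a graph-regularized energy. Training is therefore a bilevel problem: the embeddings minimize the energy, and the weights minimize a loss evaluated at those embeddings.

To scale this construction, Jiang et al. (2025) introduced MuseGNN. Its energy is a sum over subgraphs sampled in advance, and a penalty of weight $\gamma$ pulls the embeddings of one node in different subgraphs towards a shared value. Their main result, Theorem 5.2, proves global convergence of training for a linear model with a convex Lipschitz loss, provided $\gamma=0$.

This proviso removes the interaction between subgraphs. Yet on all five datasets in their ablation the best accuracy occurs at a positive $\gamma$, and their connection to full-graph training requires $\gamma=\infty$. For $\gamma>0$ they prove only that the lower level converges at fixed weights, and they leave bilevel convergence open.

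We resolve this question with a training procedure called *MuseRelay*, which relays input features between overlapping subgraphs. There are three contributions:

1. In Sections 3 and 4 we express the coupled minimizer through a Markov chain that needs one subgraph per step. Its expected length stays bounded as $\gamma\to\infty$. We also show that the original training loop must be changed.
2. In Section 5 we prove global bilevel convergence for every $\gamma\in[0,\infty]$. Setting $\gamma=0$ recovers the earlier rate.
3. We prove that our size-independent rates are optimal up to absolute constants, jointly in the number of loads, the energy parameters and the smoothness of the loss.

Table 1 summarizes the comparison.

**Table 1:** Guarantees after $t$ subgraph loads, omitting the depth term $e^{-Ck}$. The quantities $\beta<1$ and $\chi$ are defined in (3) and vanish at $\gamma=0$. The parameter $H$ measures smoothness.

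| Result | Coupling | Loss | Excess training loss | Matching lower bound |
|---|---|---|---|---|
| Jiang et al., Thm. 5.2 | $\gamma=0$ | Lipschitz | $t^{-1/2}$ | not given |
| Jiang et al., Thm. 5.3 | $\gamma<\infty$ | N/A | lower level only | N/A |
| MuseRelay, sweeps | $[0,\infty]$ | Lipschitz | $t^{-1/2}+\beta^{t/(2m)}$ | not claimed |
| MuseRelay, walks | $[0,\infty]$ | Lipschitz | $t^{-1/2}+(\chi/t)^{1/4}$ | yes |
| MuseRelay, debiased walks | $[0,\infty]$ | smooth | $(1+H\sqrt\chi)\,t^{-1/2}$ | yes |

## 2 Background and Motivation

### 2.1 The Sampling-Based Bilevel Problem

**Notation.** An offline sampler supplies $m$ subgraphs of an undirected graph with $n$ nodes and features $X\in\mathbb R^{n\times d}$. Nodes lying in no subgraph are discarded. An occurrence of a node in a subgraph is called a *copy*.

The matrix $S$ assigns to each copy the row of its node, and $\bar S=(S^\top S)^{-1}S^\top$ averages over the copies of each node. Let $\mathbb L=\operatorname{diag}(L_1,\dots,L_m)$ collect the subgraph Laplacians, and let $\Delta\ge1$ be any upper bound on the degrees within subgraphs. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_{2,\infty}$ for the largest row norm.

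**The two levels.** We keep the model of Definition 5.1 in Jiang et al. (2025): base predictor $XW$, identity output layer and no node-wise penalty. We drop its requirement that $\gamma=0$. The lower-level energy is

$$
\ell_{\rm muse}(\mathbb Y,M)=\|\mathbb Y-SXW\|^2+\lambda\operatorname{tr}(\mathbb Y^\top\mathbb L\mathbb Y)+\gamma\|\mathbb Y-SM\|^2, \tag{1}
$$

where $\lambda>0$, and $\gamma=\infty$ means the constraint $\mathbb Y=SM$. Let $\mathbb Y^*(W)$ be the embeddings at the joint minimum. Given a set $\mathcal A$ of training copies, the upper-level loss is

$$
\mathcal L^*(W)=\frac1{|\mathcal A|}\sum_{a\in\mathcal A}\mathcal D_a\big(\mathbb Y^*(W)_a\big), \tag{2}
$$

where $\mathcal D_a$ is a known loss function evaluated against the label of $a$.

**Cost.** A *load* retrieves the edges, features and labels of one subgraph. One SGD step of Jiang et al. uses one load. The sampler's index, which records the nodes and training copies of each subgraph, is available to the algorithm.

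### 2.2 Convergence Challenges and Existing Approaches

When $\gamma>0$, one embedding can depend on every subgraph, so a single load no longer supplies an unbiased gradient. Three lines of work bear on this difficulty.

The first concerns scalable GNN training and general bilevel methods. USP (Li et al., 2023) has a guarantee for the forward pass. LazyGNN (Xue et al., 2023) and LMC (Shi et al., 2023) reuse historical embeddings and gradients, and LMC converges to stationary points under smoothness assumptions. Stochastic bilevel methods (Dagréou et al., 2022; Zhou et al., 2026; Pan & Yang, 2026) also assume smoothness. Their bounds depend on the lower-level condition number, which for (1) diverges as $\gamma\to\infty$.

The second propagates features separately from the weights (Wu et al., 2019), often through PageRank approximations (Bojchevski et al., 2020; Chen et al., 2020). Estimating a coordinate of a linear system by random walks goes back to von Neumann and Ulam (Forsythe & Leibler, 1950). Andoni et al. (2019) and Feng et al. (2025) give upper and lower query bounds for that task. We use both ideas, although a query in our setting reveals an entire subgraph.

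The third is optimization with nested expectations. Hu et al. (2020) obtain an $O(\varepsilon^{-4})$ sample bound using inner mini-batches, with a lower bound for a biased oracle. Wang & Yang (2025) treat $N$ outer terms with $O(N\varepsilon^{-2})$ samples, with a lower bound for a class of first-order schemes. Blanchet & Glynn (2015) and Goda & Kitade (2023) remove the bias for smooth losses by multilevel randomization.

Our gradient estimators come from this third line, where the exponents $1/4$ and $1/2$ are familiar. What is new here is the reduction from (1) that is uniform in $\gamma$, the resulting convergence theorem, and the exact cost of coupling for arbitrary algorithms that load subgraphs.

## 3 The Coupled Energy as a Chain over Subgraphs

### 3.1 Minimizer Formulation

Define

$$
\alpha=\frac1{1+\lambda\Delta},\quad
u=\frac{\lambda\Delta}{1+\gamma+\lambda\Delta},\quad
\kappa=\frac{\gamma\lambda\Delta}{1+\gamma+\lambda\Delta},\quad
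\beta=\frac\kappa{1+\kappa},\quad
\chi=\frac{\kappa^2}{1+\kappa}, \tag{3}
$$

taking limits when $\gamma=\infty$. Direct calculation gives

$$
\kappa\le\min\{\gamma,\lambda\Delta\},\qquad(1-\beta)(1-u)=\alpha,\qquad \chi=\beta^2(1+\kappa)=\kappa-\beta. \tag{4}
$$

The matrix $P=I-\mathbb L/\Delta$ is symmetric, stochastic and block diagonal. Given an input $U$, run $k$ layers $Y\leftarrow uPY+(1-u)U$ starting from $Y=U$. The output is $B_kU$, where

$$
B_k=(1-u)\sum_{j<k}u^jP^j+u^kP^k,\qquad B_\infty=\Big(I+\frac{\lambda}{1+\gamma}\mathbb L\Big)^{-1}.
$$

For finite $\gamma$ and $U=S(XW+\gamma M)/(1+\gamma)$, this update is the MuseGNN layer with step size $1/(1+\gamma+\lambda\Delta)$.

Now let $Q_k=\bar SPB_kS$, which is a stochastic matrix on the nodes. Define a node memory $V^{(k)}$ and propagated features $Z^{(k)}$ by

$$
V^{(k)}=(1-\beta)X+\beta Q_kV^{(k)},\qquad Z^{(k)}=B_kSV^{(k)}. \tag{5}
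$$

Since $\beta<1$, the solution is unique, and its rows are convex combinations of rows of $X$. The next result connects (5) to the energy. All proofs are in Appendix A.

**Proposition 3.1.** *For every $\gamma\in[0,\infty]$ we have $\mathbb Y^*(W)=Z^{(\infty)}W$. Moreover,*

$$
\|Z^{(k)}-Z^{(\infty)}\|_{2,\infty}\le2e^{-\alpha k}\|X\|_{2,\infty}.
$$

### 3.2 Limiting Cases

At $\gamma=0$ we have $\beta=0$, and $Z^{(k)}W$ is exactly the $k$-layer model of Jiang et al. with step size $\alpha$. Every step size allowed in their theorem arises from some choice of $\Delta$, because the largest eigenvalue of a Laplacian is at least its maximum degree.

At $\gamma=\infty$ we have $B_k=I$ and $\kappa=\lambda\Delta$. The chain therefore has finite expected length even when all copies are forced to agree.

## 4 From the Chain to the MuseRelay Framework

**Why the original loop must change.** Algorithm 1 of Jiang et al. starts from $M=0$ and cycles through the subgraphs. On subgraph $s$ it starts from $Y=X_sW$ and applies $k$ layers

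$$
Y\leftarrow Y-\alpha'\big([(1+\gamma)I+\lambda L_s]Y-X_sW-\gamma\mu_s\big),
$$

where $X_s$ and $\mu_s$ are the relevant rows of $X$ and $M$. It then replaces $\mu_s$ by a row-wise convex combination of $\mu_s$ and $Y$, with weight at least $1-\rho$ on $Y$. Finally it takes a gradient step in $W$, treating $M$ as a constant.

Truncated differentiation is known to fail on some bilevel problems (Shaban et al., 2019). Here it fails on two nodes.

**Proposition 4.1.** *Fix $0<\gamma<\infty$, $\lambda>0$, $1\le k<\infty$, $0\le\rho<1$ and $0<\alpha'\le1/(1+\gamma+2\lambda)$. There is an instance with two nodes, two subgraphs, scalar $W$ and hinge loss, for which $\min_{W\in\mathbb R}\mathcal L^*(W)=0$ and the following holds. From any $W\ge0$, with any positive per-epoch step sizes whose sum diverges, both $\mathcal L^*(W)$ and the loss computed by the loop tend to infinity.*

MuseRelay avoids this failure by approximating the rows of $Z^{(k)}$, which do not depend on $W$. For a training copy $a$, current weights $W$ and a row vector $z$, put

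$$
\phi(z)=z^\top\nabla\mathcal D_a(zW),
$$

using a subgradient where necessary. There are three modes.

**Sweeps.** Starting from $V=X$, iterate $V\leftarrow(1-\beta)X+\beta Q_kV$. Each iteration is one sequential pass over the subgraphs and uses two $n\times d$ arrays. During training, use the gradient $\phi((B_kSV)_a)$, which needs only the subgraph containing $a$.

**Walks.** To take one step of $Q_k$ from a node, choose one of its copies uniformly, load that subgraph, and sample from the corresponding row of $PB_k$.

A *relay* from $a$ draws a node from row $a$ of $B_kS$. It then takes $j\ge1$ steps of $Q_k$, with probability $(1-\beta)\beta^{j-1}$, and returns the features of the final node. Once the subgraph of $a$ is loaded, a relay costs $1+\kappa$ loads in expectation. From $b$ independent relay outputs $x_1,\dots,x_b$, form

$$
\hat z_b=(1-\beta)(B_kSX)_a+\frac\beta b\sum_{i=1}^bx_i. \tag{6}
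$$

By (5), $\mathbb E\hat z_b=Z^{(k)}_a$. This mode uses the gradient $\phi(\hat z_b)$ and stores no node memory.

**Debiased walks.** Draw $J\ge1$ with probabilities $p_j=2\cdot3^{-j}$. Let $z,z'$ be independent estimates of the form (6), each using $b2^{J-1}$ relays. Use the gradient

$$
\phi(\hat z_b)+\frac1{p_J}\Big[\phi\Big(\frac{z+z'}2\Big)-\frac{\phi(z)+\phi(z')}2\Big]. \tag{7}
$$

**Algorithm 1: MuseRelay Training Procedure**

*Require:* a mode, a load budget $t$ and a depth $k$. The step count $q$, batch size $b$ and scale $\Gamma$ are specified in Appendix A.3.

1. In sweep mode, perform $\lfloor t/(2m)\rfloor$ sweeps.
2. Set $W_1=0$. For $j=1,\dots,q-1$:
   - Draw $a\in\mathcal A$ uniformly and load its subgraph.
   - Form the gradient $G_j$ of the chosen mode at $W_j$, using fresh randomness.
   - Let $W_{j+1}$ be the projection of $W_j-\dfrac{q+1-j}{\Gamma q^{3/2}}G_j$ onto the unit ball.
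3. Return $\widehat W=W_q$.

In each mode, a load is followed by at most $k+1$ propagation layers on that subgraph. When $k=\infty$, the filter $B_\infty$ is applied by a linear solve within the subgraph.

## 5 Convergence Analysis of MuseRelay

**Global Convergence with Arbitrary $\gamma$.** We first fix the normalization.

**Definition 5.1.** Assume that $\|X\|_{2,\infty}\le1$ and that each $\mathcal D_a$ is convex and $1$-Lipschitz. Let $W^*$ minimize $\mathcal L^*$ over $\|W\|\le1$. Define $\mathcal L^{(k)}$ as (2) with $\mathbb Y^*(W)$ replaced by $Z^{(k)}W$. For $1\le H<\infty$, call the loss *$H$-regular* if each $\nabla\mathcal D_a$ is $H$-Lipschitz and each $\nabla^2\mathcal D_a$ is $H^2$-Lipschitz in operator norm. The value $H=\infty$ imposes no smoothness.

For a general Lipschitz constant $G$, feature bound $R_X$ and weight radius $R_W$, rescaling multiplies the bounds below by $GR_XR_W$. An unconstrained minimizer is covered by taking $R_W$ at least as large as its norm.

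The second and third derivatives of softmax cross-entropy are central moments of the softmax distribution, and have norm at most $1$. After rescaling, that loss is $H$-regular with $H=\max\{1,R_XR_W\}$.

**Theorem 5.2.** *In the setting of Definition 5.1, take any collection of subgraphs, any $\gamma\in[0,\infty]$, any depth $k\le\infty$ and any integer $t\ge1$. In a suitable mode, Algorithm 1 uses at most $t$ gradient steps and at most $t$ loads in expectation, and*

$$
\mathbb E\,\mathcal L^{(k)}(\widehat W)-\mathcal L^*(W^*)\le
50\left(\frac1{\sqrt t}+\min\left\{\beta^{t/(2m)},\ \Big(\frac\chi t\Big)^{1/4},\ H\sqrt{\frac\chi t}\right\}\right)+2e^{-\alpha k}.
$$

*The entries of the minimum are attained by sweeps, walks and debiased walks, respectively. The last is omitted when $H=\infty$. The same bound holds for $\mathbb E\,\mathcal L^*(\widehat W)-\mathcal L^*(W^*)$ with final term $4e^{-\alpha k}$.*

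At $\gamma=0$ the minimum vanishes, and we recover the rate of Jiang et al. For general $\gamma$, (4) gives $\beta^{t/(2m)}\le e^{-\alpha t/(2m)}$. On every fixed collection of subgraphs the error is therefore

$$
O\big(1/\sqrt t+e^{-\alpha k}\big)\qquad\text{uniformly over }\gamma\in[0,\infty],
$$

with no smoothness assumption. The other two entries do not involve $n$, $m$ or $d$, so they apply before a single epoch is complete. For cross-entropy, the $1/\sqrt t$ rate holds with a constant independent of both $\gamma$ and the size of the instance, since $\chi\le\lambda\Delta$.

**Optimality of the Size-Independent Rates.** The next theorem allows adaptive loads, randomization, and unlimited computation and memory.

**Theorem 5.3.** *There are absolute constants $c_0,C_0>0$ with the following property. Fix $\gamma\in[0,\infty]$, $\lambda>0$, $\Delta\ge1$, $H\in[1,\infty]$ and an integer $t\ge1$. Suppose an algorithm returns $\widehat W$ in the unit ball and uses at most $t$ loads in expectation on every instance. Then some instance satisfying Definition 5.1, with an $H$-regular loss, has*

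$$
\mathbb E\,\mathcal L^*(\widehat W)-\mathcal L^*(W^*)\ge c_0\min\left\{1,\ \frac1{\sqrt t}+\min\left\{\Big(\frac\chi t\Big)^{1/4},\ H\sqrt{\frac\chi t}\right\}\right\},
$$

*with the same convention for $H=\infty$. The instance has at most $C_0t$ subgraphs. Each is node-induced and contains exactly one training copy.*

Returning $W=0$ always has error at most $1$. Also, repeating every subgraph equally often leaves $\mathcal L^*$ unchanged, so the hard instances can be made arbitrarily large. Theorems 5.2 and 5.3 thus determine the minimax error, over instances with at most $m$ subgraphs, whenever $t\le m/C_0$.

In particular, for every $\gamma>0$, nonsmooth losses admit no $O(1/\sqrt t)$ bound whose constant is independent of the instance size. This differs from the case $\gamma=0$.

## 6 Conclusion

The global convergence guarantee for MuseGNN extends from $\gamma=0$ to every coupling strength, once the training loop is replaced. The cost of coupling is governed by the single quantity $\chi$. It is quadratic in $\gamma$ near zero and never exceeds $\lambda\Delta$. For budgets below a fixed fraction of an epoch, no algorithm improves on the resulting rates by more than a constant factor.

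## A Proofs

### A.1 The Chain Representation

**Proof of Proposition 3.1.** Write $B=B_\infty$ and $F=XW$. Put $\lambda_\gamma=\gamma\lambda/(1+\gamma)$, with $\lambda_\infty=\lambda$.

For finite $\gamma$, a minimizer of (1) satisfies

$$
M=\bar S\mathbb Y,\qquad((1+\gamma)I+\lambda\mathbb L)\mathbb Y=S(F+\gamma M).
$$

At $\gamma=0$ the variable $M$ is irrelevant and can be chosen this way. Hence $\mathbb Y=BSV$ with $V=(F+\gamma M)/(1+\gamma)$. Substitute $M=\bar SBSV$, and use $B=I-\frac\lambda{1+\gamma}\mathbb LB$ and $\bar SS=I$. This gives

$$
V+\lambda_\gamma\bar S\,\mathbb LB\,SV=F,\qquad\mathbb Y^*=BSV. \tag{8}
$$

For $\gamma=\infty$, equation (8) with $V=M$ and $B=I$ is the optimality condition of the constrained problem.

In both cases $I-PB=\big(\frac\lambda{1+\gamma}+\frac1\Delta\big)\mathbb LB$, so $\kappa(I-PB)=\lambda_\gamma\mathbb LB$. Thus (8) reads $V+\kappa(I-Q_\infty)V=F$. Dividing by $1+\kappa$ and comparing with (5) gives $V=V^{(\infty)}W$. This proves the first claim.

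The second claim is trivial if $u=0$. Otherwise write $Z^{(k)}=\Pi_kX$, where

$$
\Pi_k=(1-\beta)\sum_{j\ge0}\beta^jB_kS(\bar SPB_kS)^j
$$

is nonnegative with unit row sums.

Both $B_k$ and $B_\infty$ dominate $\underline B=(1-u)\sum_{j\le k}u^jP^j$ entrywise. The row sums of $\underline B$ are $1-u^{k+1}$. Replacing $B_k$ by $\underline B$ in the series therefore gives a nonnegative matrix dominated by both $\Pi_k$ and $\Pi_\infty$. Its row sums are $1-\epsilon$, where

$$
\epsilon=\frac1{(1-\beta)u^{-(k+1)}+\beta}\le\big((1-\beta)u+\beta\big)^{k+1}=(1-\alpha)^{k+1}.
$$

The inequality is the convexity of $y\mapsto y^{-(k+1)}$, and the last equality follows from (4). Corresponding rows of $\Pi_k$ and $\Pi_\infty$ thus differ by at most $2\epsilon\le 2e^{-\alpha k}$ in $\ell_1$ norm. ∎

### A.2 Divergence of the Original Loop

**Proof of Proposition 4.1.** The first subgraph is the edge $\{1,2\}$. The second is the singleton $\{1\}$, which holds the only training copy. Take $\mathcal D(y)=\max\{0,1-y\}$ and $X=(x,-1)^\top$, with $x>0$ chosen below.

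By Proposition 3.1, the exact training embedding is $zW$, where $z=(1-\vartheta)x-\vartheta$. The weight $\vartheta$ does not depend on $x$. It is positive because $\beta>0$ and $(Q_\infty)_{12}>0$. If $x<\vartheta$, then $z<0$. In that case $\min\mathcal L^*=0$, and $\mathcal L^*(W)=1+|z|W$ for $W\ge0$.

On the edge, the matrix $E=I-\alpha'((1+\gamma)I+\lambda L_1)$ has positive entries. The loop outputs $CXW+C'M$, where

$$
C=E^k+\alpha'\sum_{j<k}E^j,\qquad C'=\alpha'\gamma\sum_{j<k}E^j.
$$

The rows of $C+C'$ sum to $1$, so the entries of $C$ lie in $[c_1,1]$ for some $c_1>0$. The same calculation on the singleton gives the output $\sigma xW+(1-\sigma)M_1$ for some $\sigma\in(0,1)$. Put $c_2=(1-\sigma)(1-\rho)c_1/4$, and choose $0<x<\min\{\vartheta,c_2\}$.

Suppose an epoch starts with $M\le0$ and $W\ge0$, as the first one does. Both outputs on the edge are at most $-c_1W/2$. After the memory update, $M\le0$ and $M_1\le-(1-\rho)c_1W/2$. The weight is unchanged, since this subgraph has no training copy.

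The output on the singleton is then at most $(x-2c_2)W\le-c_2W$. Thus $M$ stays nonpositive, the computed loss is at least $1+c_2W$, and the computed gradient is $-\sigma x$. The weight increases by $\sigma x$ times the step size. By induction this happens in every epoch, so $W\to\infty$ and both losses diverge. ∎

Projection does not repair the example. On $[-1,1]$ the same induction shows that $W$ reaches $1$, which maximizes $\mathcal L^*$.

### A.3 Full Convergence Analysis

The first lemma is a stochastic form of the last-iterate argument of Zamani & Glineur (2023).

**Lemma A.1.** *Let $\Phi$ be convex and continuous on the unit ball. Suppose that, given the past, $G_j$ has mean in $\partial\Phi(W_j)$ and second moment at most $\Gamma^2$. Then the updates of Algorithm 1 satisfy $\mathbb E\Phi(W_q)-\min\Phi\le2\Gamma/\sqrt q$.*

*Proof.* Normalize $\min\Phi=0$, and let $U_0$ be a minimizer. Put $\eta=1/(\Gamma q^{3/2})$ and $v_j=1/(q+1-j)$ for $0\le j\le q$. Step $j$ has size $\eta/v_j$. For the analysis, also perform step $q$.

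Define points in the ball by $v_jU_j=v_{j-1}U_{j-1}+(v_j-v_{j-1})W_j$. The point $U_j$ is determined before $G_j$ is drawn, and

$$
v_j(W_j-U_j)=v_{j-1}(W_j-U_{j-1}).
$$

The projected subgradient inequality with comparator $U_j$, multiplied by $v_j^2$, gives

$$
2\eta v_j\,\mathbb E[\Phi(W_j)-\Phi(U_j)]\le v_{j-1}^2\mathbb E\|W_j-U_{j-1}\|^2-v_j^2\mathbb E\|W_{j+1}-U_j\|^2+\eta^2\Gamma^2.
$$

Summed over $j=1,\dots,q$, the right side is at most $v_0^2+q\eta^2\Gamma^2$.

By convexity, $v_j\Phi(U_j)\le\sum_{i=1}^j(v_i-v_{i-1})\Phi(W_i)$. Also $(q+1-i)(v_i-v_{i-1})=v_{i-1}$. Therefore

$$
\sum_{j=1}^qv_j[\Phi(W_j)-\Phi(U_j)]\ge\sum_{i=1}^q(v_i-v_{i-1})\Phi(W_i)\ge\tfrac12\Phi(W_q).
$$

It follows that $\mathbb E\Phi(W_q)\le v_0^2/\eta+q\eta\Gamma^2\le2\Gamma/\sqrt q$. ∎

**Lemma A.2.** *Let $\beta>0$, let the loss be $H$-regular with $H<\infty$, and let $b\ge\beta^2H^2$. For fixed $a$ and $\|W\|\le1$, the estimator (7) has mean $\phi(Z_a^{(k)})$ and second moment at most $25$. It uses $5b$ relays in expectation.*

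*Proof.* All estimates (6) lie in the unit ball, on which $\|\phi\|\le1$. The derivative of $\phi$ is

$$
\phi'(z)[y]=y^\top\nabla\mathcal D_a(zW)+z^\top yW\nabla^2\mathcal D_a(zW).
$$

On the unit ball it is Lipschitz with constant $2H+H^2\le3H^2$. Let $R_j$ be the bracket in (7) when $J=j$. Taylor expansion about the midpoint gives $\|R_j\|\le\frac38H^2\|z-z'\|^2$.

Put $N=b2^{j-1}$. Then $z-z'=(\beta/N)\sum_{i=1}^Ny_i$, where the $y_i$ are independent and centered, with $\|y_i\|\le2$ and $\mathbb E\|y_i\|^2\le2$. Expanding the fourth power gives

$$
\mathbb E\Big\|\sum_iy_i\Big\|^4\le8N+12N(N-1)\le12N^2.
$$

Consequently

$$
\mathbb E\|R_j\|^2\le\frac{9H^4}{64}\cdot\frac{12\beta^4}{N^2}\le\frac{27}4\,4^{-j},\qquad
\sum_{j\ge1}\frac{\mathbb E\|R_j\|^2}{p_j}\le\frac{81}8.
$$

The second moment of (7) is at most $(1+\sqrt{81/8})^2<25$.

Next, $\mathbb ER_j=\mathbb E\phi(\hat z_{b2^j})-\mathbb E\phi(\hat z_{b2^{j-1}})$, and $\sum_j\mathbb E\|R_j\|<\infty$. The mean of (7) therefore telescopes to $\lim_j\mathbb E\phi(\hat z_{b2^j})$. By the law of large numbers and bounded convergence, this limit is $\phi(Z_a^{(k)})$.

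Finally, the expected number of relays is $b+\sum_jp_jb2^j=5b$. ∎

**Proof of Theorem 5.2.** Let

$$
\mathcal E=\mathbb E\mathcal L^{(k)}(\widehat W)-\min_{\|W\|\le1}\mathcal L^{(k)}(W).
$$

Proposition 3.1 gives $|\mathcal L^{(k)}-\mathcal L^*|\le2e^{-\alpha k}$ on the unit ball. Both claims thus follow from a bound on $\mathcal E$. Since $\mathcal L^{(k)}$ is $1$-Lipschitz, returning $0$ always gives $\mathcal E\le1$.

*Sweeps.* Take $q=\lceil t/2\rceil$ and $\Gamma=1$. At most $t$ loads are used.

Initially $\|X-V^{(k)}\|_{2,\infty}\le2\beta$, and each sweep contracts this error by $\beta$. After the sweeps the error is at most $2\beta^{\lfloor t/(2m)\rfloor+1}\le2\beta^{t/(2m)}$. The convex loss with features $B_kSV$ is within this amount of $\mathcal L^{(k)}$ throughout the ball. Applying Lemma A.1 to that loss gives

$$
\mathcal E\le3/\sqrt t+4\beta^{t/(2m)}.
$$

This settles $\gamma=0$, where the sweeps can be skipped. Assume $\gamma>0$ from now on.

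*Walks.* Put $\varepsilon=\max\{\sqrt{12/t},(8\chi/t)^{1/4}\}$. If $\varepsilon>1$, return $0$. Otherwise take $q=\lceil\varepsilon^{-2}\rceil$, $b=\lceil\beta^2\varepsilon^{-2}\rceil$ and $\Gamma=1$. By (4), the expected number of loads is at most

$$
q\big(1+b(1+\kappa)\big)\le2\varepsilon^{-2}\big(3+2\chi\varepsilon^{-2}\big)\le t.
$$

The gradients are unbiased subgradients of the convex function $\Phi(W)=\mathbb E\,\mathcal D_a(\hat z_bW)$, where the expectation is over $a$ and the relays. Given $a$, we have $\mathbb E\|\hat z_b-Z_a^{(k)}\|^2\le\beta^2/b\le\varepsilon^2$. Jensen's inequality and the Lipschitz property give $\mathcal L^{(k)}\le\Phi\le\mathcal L^{(k)}+\varepsilon$ on the ball. Lemma A.1 yields

$$
\mathcal E\le3\varepsilon\le11\big(t^{-1/2}+(\chi/t)^{1/4}\big).
$$

This also holds when $\varepsilon>1$.

*Debiased walks.* Take $b=\lceil\beta^2H^2\rceil$ and $\Gamma=5$. By Lemma A.2 and (4), the expected number of loads per step is at most

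$$
1+5b(1+\kappa)\le\Lambda:=11+10\chi H^2.
$$

If $t<\Lambda$, return $0$. Otherwise take $q=\lfloor t/\Lambda\rfloor\ge t/(2\Lambda)$. The gradients are unbiased for $\mathcal L^{(k)}$, so in both cases

$$
\mathcal E\le10\sqrt{2\Lambda/t}\le50(1+H\sqrt\chi)/\sqrt t.
$$

Choosing the mode with the smallest bound completes the proof. ∎

### A.4 Lower Bounds

We build an instance in which each useful random sign is a product of $h$ bits stored in different subgraphs. Encoding a parity by crossing the edges between two copies of a path is an idea used by Berry et al. (2007). We use branching trees so that the signal reaching the root remains of order $\beta$ at depth of order $1+\kappa$. The testing step follows Assouad's method; see Agarwal et al. (2012) for related reductions in convex optimization.

**The construction.** Assume $\gamma>0$. Put $\Delta_0=\lfloor\Delta\rfloor$ and

$$
c=\frac{\gamma\lambda\Delta_0}{1+\gamma+2\lambda\Delta_0},
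$$

with $c=\lambda\Delta_0$ when $\gamma=\infty$. Since $\Delta/2\le\Delta_0\le\Delta$, we have $\kappa/2\le c\le\kappa$. Fix positive integers $\nu,p,h$ with $h\le1+c$.

*Graph.* Take $\nu$ rooted trees. The root $o_j$ of tree $j$ has $p$ children. Each child is the top of a complete binary tree, called a *branch*, whose leaves are at distance $h$ from $o_j$. Branch $l$ of tree $j$ carries hidden bits $\omega_{jl1},\dots,\omega_{jlh}\in\{\pm1\}$.

Replace each vertex $v$ by two vertices $v^+$ and $v^-$. For an edge of branch $l$ from a parent $v$ to a child $w$ at depth $i$, join $v^\sigma$ to $w^{\sigma\omega_{jli}}$ for both signs $\sigma$. Here the edge from the root counts as part of the branch. Add one isolated *anchor* node.

*Subgraphs.* Each branch contributes $2h-1$ subgraphs. One consists of the lifted edges into depth $1$. At each further depth there are two, consisting of the lifted edges to left children and to right children, respectively. Each subgraph is a matching on the endpoints of its edges. Add the anchor to each of them as its training copy, with label $1/4$.

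For each $j$, also include $p(2h-1)$ edgeless subgraphs $\{o_j^+,o_j^-\}$, with training copy $o_j^+$ and label $0$. In total $m=2\nu p(2h-1)$, and half of the training copies are anchors.

*Features.* Let $e_0,\dots,e_\nu$ be the standard basis of $\mathbb R^{\nu+1}$. The anchor has features $e_0/2$. A leaf $v^\sigma$ of tree $j$ has features $(e_j+\sigma e_0)/2$. Every other vertex of that tree has features $e_j/2$.

*Degrees.* Finally, replace each vertex other than the anchor by $\Delta_0$ twins with the same features, and replace each edge by a complete bipartite graph. One twin of $o_j^+$ serves as the training copy. All subgraphs are node-induced and have degree at most $\Delta$.

The index, features and labels do not depend on $\omega$. Each load therefore reveals at most one hidden bit.

**Lemma A.3.** *Let $\xi_j=\frac1p\sum_{l=1}^p\prod_{i=1}^h\omega_{jli}$. The row of $Z^{(\infty)}$ at an anchor copy is $e_0/2$. At a training copy of $o_j^+$ it is $(e_j+\theta\xi_je_0)/2$, where $\theta$ does not depend on $\omega$ and*

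$$
\beta/1400\le\theta\le\beta.
$$

*Proof.* We solve (8) with $F=X$. Its solution is unique, so it is constant on twins. On a complete bipartite block, $\mathbb L$ has eigenvalue $2\Delta_0$ on the vector that is $+1$ on one side and $-1$ on the other. Hence (8) becomes

$$
m_v(V_v-X_v)+c\sum_{w\sim v}(V_v-V_w)=0 \tag{9}
$$

on the graph before twinning. Here $m_v$ counts the subgraphs containing $v$. It equals $2hp$ at a root, $3$ at an internal vertex and $1$ at a leaf.

Training copies are isolated within their subgraphs, so their rows of $Z^{(\infty)}$ equal the corresponding rows of $V$. Features that are constant on a connected component are preserved by (9). This settles the anchor and coordinates $1,\dots,\nu$.

The component of $o_j^+$ is a copy of the original tree. In it, all leaves of branch $l$ have sign $\prod_i\omega_{jli}$. By linearity and symmetry among branches, coordinate $0$ at $o_j^+$ is $\theta\xi_j/2$. Here $\theta$ is the root value in (9) when the input is $1$ on all leaves and $0$ elsewhere.

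For that input the solution depends only on depth. Call its values $y_0,\dots,y_h$, so that $\theta=y_0$. They lie in $(0,1]$ by the maximum principle, and they satisfy

$$
(2h+c)y_0=cy_1,\qquad(3+3c)y_i=cy_{i-1}+2cy_{i+1}\ \ (0<i<h),\qquad y_h+c(y_h-y_{h-1})=1.
$$

Set $\varrho_i=y_i/y_{i+1}$ and $g_i=1-\varrho_i$. Then $g_0=2h/(2h+c)\le\min\{1,2h/c\}$, and for $0<i<h$,

$$
\frac1{\varrho_i}=1+\frac3{2c}+\frac{g_{i-1}}2.
$$

Induction gives $0\le g_i\le1/\varrho_i-1\le3/c+2^{-i}g_0$ for these $i$. Since $h-1\le c$,

$$
\prod_{i=1}^{h-1}\varrho_i\ge\exp\big(-3(h-1)/c-1\big)\ge e^{-4}.
$$

Also $cg_{h-1}\le3+2h\,2^{1-h}\le5$, so $y_h=1/(1+cg_{h-1})\ge1/6$. Finally,

$$
\beta\ge\varrho_0=\frac c{2h+c}\ge\frac c{2+3c}\ge\frac\beta4.
$$

Multiplying these bounds gives $\beta\ge\theta\ge\beta/(24e^4)\ge\beta/1400$. ∎

We use scalar outputs and the loss $\psi(y-\text{label})$, where

$$
\psi(x)=\frac{\sqrt{1+H^2x^2}-1}H\quad(H<\infty),\qquad\psi(x)=|x|\quad(H=\infty).
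$$

This function is even, convex and $1$-Lipschitz. For finite $H$, differentiation gives $\psi''\le H$ and $|\psi'''|\le H^2$, so the loss is $H$-regular. For $x>0$,

$$
\psi(x)\ge\tfrac13\min\{x,Hx^2\}, \tag{10}
$$

since $\psi(x)\ge Hx^2/(2+Hx)$ when $H$ is finite. By Lemma A.3, the objective at $w=(w_0,\dots,w_\nu)$ is

$$
\mathcal L^*(w)=\frac12\psi\Big(\frac{w_0}2-\frac14\Big)+\frac1{2\nu}\sum_{j=1}^\nu\psi\Big(\frac{w_j+\theta\xi_jw_0}2\Big). \tag{11}
$$

**Lemma A.4.** *Let $r\ge6$ be an integer and let $p=96r^2$. Suppose that $\nu\le r^2/(16\beta^2)$ and $\nu hr^2\ge128t$. Then every algorithm using at most $t$ loads in expectation has, for some $\omega$, expected excess loss at least $\frac18\psi\big(\theta/(16r)\big)$.*

*Proof.* Put $\delta=1/r$ and draw $\tau\in\{\pm1\}^\nu$ uniformly. Given $\tau$, draw the bit strings of the branches independently, with probabilities

$$
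2^{-h}\Big(1+\tau_j\delta\prod_{i=1}^h\omega_{jli}\Big).
$$

Any $h-1$ bits of a branch are independent and uniform. The product of all $h$ bits has mean $\tau_j\delta$.

*Testing the signs.* Let $\mathbb P_\tau$ be the law of the algorithm's transcript, including its internal randomness. Let $\tau^j$ be $\tau$ with coordinate $j$ flipped.

Given the past, a newly revealed bit is uniform unless it is the last unread bit of its branch. The last bit of a branch in tree $j$ has conditional mean $\pm\delta$, and this sign is reversed under $\tau^j$. It contributes relative entropy $\delta\log\frac{1+\delta}{1-\delta}\le3\delta^2$. Completing a branch requires at least $h$ loads from that branch, so the chain rule gives

$$
\sum_{j=1}^\nu\mathrm{KL}(\mathbb P_\tau\,\|\,\mathbb P_{\tau^j})\le3\delta^2t/h.
$$

By Pinsker's and Jensen's inequalities, the total variation distance between $\mathbb P_\tau$ and $\mathbb P_{\tau^j}$, averaged over $\tau$ and $j$, is at most $\sqrt{3t/(2\nu hr^2)}<1/3$. Pairing $\tau$ with $\tau^j$ shows that the output $w$ satisfies

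$$
\frac1\nu\sum_j\Pr[\tau_jw_j\ge0]\ge\frac13. \tag{12}
$$

*The optimal loss.* We have $\mathbb E\xi_j^2\le\delta^2+1/p\le2\delta^2$, and so $\mathbb E[\theta^2\sum_j\xi_j^2]\le1/8$. By Markov's inequality, the event $\Omega=\{\theta^2\sum_j\xi_j^2\le3\}$ fails with probability at most $1/24$. On $\Omega$, the vector with $w_0=1/2$ and $w_j=-\theta\xi_j/2$ lies in the unit ball and has zero loss.

*The algorithm's loss.* Chebyshev's inequality gives $\Pr[\tau_j\xi_j<\delta/2]\le4/(p\delta^2)=1/24$. Call $j$ *bad* if $\tau_jw_j\ge0$ and $\tau_j\xi_j\ge\delta/2$.

If $w_0\ge1/4$, then for each bad $j$ the argument of $\psi$ in (11) has magnitude at least $\theta\delta/16$. If $w_0<1/4$, the anchor term is at least $\frac12\psi(1/8)\ge\frac12\psi(\theta\delta/16)$. In both cases

$$
\mathcal L^*(w)\ge\frac{\#\{j\text{ bad}\}}{2\nu}\,\psi(\theta\delta/16).
$$

The excess loss is nonnegative and equals $\mathcal L^*(w)$ on $\Omega$. By (12) and a union bound, its expectation is at least

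$$
\frac12\Big(\frac13-\frac1{24}-\frac1{24}\Big)\psi(\theta\delta/16)=\frac18\psi(\theta\delta/16).
$$

Some fixed $\omega$ attains at least this average. ∎

**Proof of Theorem 5.3.** We prove the two terms separately and use the harder of the two instances.

*The sampling term.* Take $4t$ singleton subgraphs with features $e_j$, independent uniform labels $\tau_j\in\{\pm1\}$, and losses $\mathcal D_j(y)=-\tau_jy$. These losses are $H$-regular for every $H$. The objective is $-\frac1{4t}\sum_j\tau_jw_j$, and its minimum on the ball is $-1/(2\sqrt t)$.

Let $\mathcal R$ be the set of loaded indices. Given the transcript, the other labels remain uniform. By the Cauchy–Schwarz and Jensen inequalities,

$$
\mathbb E\sum_j\tau_jw_j=\mathbb E\sum_{j\in\mathcal R}\tau_jw_j\le\mathbb E\sqrt{|\mathcal R|}\le\sqrt t.
$$

The expected excess loss is therefore at least $1/(4\sqrt t)$ for some choice of labels. This settles $\gamma=0$.

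*The coupling term.* Let $\gamma>0$ and put $h=\min\{t,\lfloor1+c\rfloor\}$.

Suppose first that $\beta^2t/h<1/4$. Since $h\le t$, this forces $\beta<1/2$. Then $c\le\kappa<1$, so $h=1$ and $\chi\le2\beta^2<1/t$. Hence $(\chi/t)^{1/4}\le t^{-1/2}$, and the sampling term already proves the theorem.

Otherwise put

$$
x=(\beta^2t/h)^{1/4}\ge2^{-1/2},\qquad r=\lceil8x\rceil,\qquad\nu=\Big\lceil\frac{r^2}{32\beta^2}\Big\rceil.
$$

Then $6\le r\le10x$, $\nu\le r^2/(16\beta^2)$ and $128t\le\nu hr^2\le625t$. Lemma A.4 applies, and the number of subgraphs is at most $384\nu hr^2\le240000\,t$.

If $h=\lfloor1+c\rfloor$, then $h\ge(1+\kappa)/4$, so $\beta^2h/t\ge\chi/(4t)$. If instead $h=t<\lfloor1+c\rfloor$, then $\kappa\ge c\ge1$, so $\beta^2h/t\ge1/4$. Set $y=\min\{1,\chi/t\}^{1/4}$. In both cases Lemma A.3 gives

$$
\frac\theta{16r}\ge\frac{(\beta^2h/t)^{1/4}}{224000}\ge10^{-6}y.
$$

By Lemma A.4 and (10), the expected excess loss is at least an absolute constant times

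$$
\min\{y,Hy^2\}=\min\Big\{1,\ (\chi/t)^{1/4},\ H\sqrt{\chi/t}\Big\}.
$$

The larger of the two lower bounds is at least half their sum, which proves the theorem. ∎

## B Limitations

Like the theorem it extends, our analysis assumes a linear base model, an identity output layer and no node-wise nonlinearity. It also uses a known radius for the weights and a load budget fixed in advance. The walk modes need random access to the stored subgraphs, and we report no experiments.

The lower bound is a worst-case statement. Its feature dimension grows with $t$, and its subgraphs can be exponentially large in $\kappa$. It concerns budgets below a fixed fraction of an epoch, since an algorithm with unlimited memory knows the whole instance after $m$ loads. We do not determine the optimal number of epochs under a memory constraint.
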